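\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newcommand\ex{\mathbb E}
\newcommand\pr{\mathbb P}
\newcommand\one{\mathbf 1}
\newcommand\Var{\operatorname{Var}}
\newcommand\Po{\mathrm{Po}}
\newcommand\eps{\varepsilon}
\newcommand\fS{\mathfrak S}
\newcommand\fF{\mathfrak F}
\newcommand\cG{\mathcal G}
\newcommand\cC{\mathcal C}
\newcommand\dd{\,\mathrm d}

\begin{document}

\title{Given satisfiability, the number of random 2-SAT solutions is asymptotically log-normal at every fixed density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Condition a random 2-SAT formula with $n$ variables and $m\sim dn/2$ clauses on being satisfiable. The logarithm of its number of solutions is known to obey a central limit theorem below the threshold $d=2$. We establish such a theorem, centred at the median, for every $d>2$, and for $d=2$ provided that $m\le n+O(n^{2/3})$, which includes the scaling window. The fluctuations have order $\sqrt n$ in each case. At the threshold the limiting variance is the limit of the subcritical variances, which we show to be finite. Above the threshold it is an explicit function of subcritical quantities at a dual density.
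\hfill{\em MSc:~05C80, 60C05, 68Q87}
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}
Let $\Phi=\Phi_{n,m}$ be the conjunction of $m\sim dn/2$ clauses, chosen uniformly and independently among the $4\binom n2$ clauses on two distinct variables from $z_1,\dots,z_n$. Write $Z(\Phi)$ for its number of solutions. The satisfiability threshold lies at $d=2$ \cite{CR,Goerdt}, and its scaling window is $m=n+O(n^{2/3})$ \cite{BBCKW}.

Below the threshold $Z(\Phi)$ is well understood. Achlioptas et al.\ \cite{2sat} confirmed a prediction of Monasson and Zecchina \cite{MZ} by finding the limit $\phi(d)$ in probability of $n^{-1}\log Z(\Phi)$. Chatterjee, Coja-Oghlan, M\"uller, Riddlesden, Rolvien, Zakharov and Zhu \cite[Theorem 1.1]{CLT} then proved that
\begin{equation}\label{eq_old}
\frac{\log Z(\Phi)-\ex[\log Z(\Phi)\mid Z(\Phi)>0]}{\sqrt m}\to N(0,\eta(d)^2)\quad\text{in distribution}\qquad(0<d<2),
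\end{equation}
where $\eta(d)\in(0,\infty)$ is given by a distributional fixed point equation.

Given that $Z(\Phi)>0$, the question makes sense at any density, but the answer is hard to guess. Inside the window, the {\em backbone}, i.e., the set of literals that are true in all solutions, has a size that fluctuates on the scale $n^{2/3}$ \cite{Rav}. One might expect $\log Z(\Phi)$ to inherit these fluctuations. Above the threshold we condition on an exponentially unlikely event, which changes even the local structure of the formula. We show that nonetheless $\log Z(\Phi)$ is asymptotically Gaussian on the scale $\sqrt n$, both inside the window and for every fixed $d>2$.

\subsection{The main result}
For $d<2$ let $\pi_d$ be the limiting distribution of the marginal probability that a variable is true in a random solution \cite{2sat}. Let $\mu_i,\mu_i'$ have distribution $\pi_d$ and let $d_\pm$ be $\Po(d/2)$, all independent. Put
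\begin{equation}\label{eq_psi}
\psi(d)=\ex\log(1-\mu_1\mu_2),\qquad \xi(d)=\ex\log\Big(\prod_{i\le d_+}\mu_i+\prod_{i\le d_-}\mu_i'\Big),
\end{equation}
so that $\phi(d)=\xi(d)-\frac d2\psi(d)$. At the threshold we define
\begin{equation}\label{eq_crit}
\phi(2)=\lim_{d\uparrow2}\phi(d),\qquad\eta(2)=\lim_{d\uparrow2}\eta(d).
\end{equation}
For $d>2$ let $x>0$ be the solution of
\begin{equation}\label{eq_x}
d=2\Big(\lambda-\frac{x^2}\lambda\Big),\qquad\text{where}\qquad y=y(x)=\frac x{e^x-1},\quad\lambda=2x+y.
\end{equation}
It is unique, because $-1/2<y'<0$ and thus the right side increases from $2$ to $\infty$. The {\em dual density} $2y$ is less than $2$. Set
\[
\beta=\frac{2x}\lambda,\quad\kappa=(x+y)(1-y),\quad v_1=\frac{\beta y}{(1-y)(x+\kappa)},\quad v_2=(1-\beta)y,\quad v_3=\beta\Big(y+\frac x2+\kappa\Big).
\]
With $\psi=\psi(2y)$ and $\xi=\xi(2y)$ we define
\begin{equation}\label{eq_super}
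\phi(d)=(1-\beta)\phi(2y),\qquad
\eta(d)^2=\frac2d\Big[v_2\eta(2y)^2+\xi^2v_1+\psi^2v_2-\frac{(\psi v_2-\xi\kappa v_1)^2}{\kappa^2v_1+v_2+v_3}\Big].
\end{equation}

\begin{theorem}\label{thm}
The limits \eqref{eq_crit} exist, and $0<\eta(d)<\infty$ for all $d>0$. Let $d>0$ and $m\sim dn/2$. If $d=2$, assume in addition that $m\le n+O(n^{2/3})$. Let $\mathfrak m_n$ be a median of $\log Z(\Phi)$ given $Z(\Phi)>0$. Then $\mathfrak m_n/n\to\phi(d)$ and, given $Z(\Phi)>0$,
\[
\frac{\log Z(\Phi)-\mathfrak m_n}{\sqrt m}\to N(0,\eta(d)^2)\qquad\text{in distribution.}
\]
For $d\neq2$ we may replace $\mathfrak m_n$ by $\ex[\log Z(\Phi)\mid Z(\Phi)>0]$.
\end{theorem}

In particular, the theorem applies to $m=\lfloor dn/2\rfloor$ for every $d>0$. The case $d<2$ is \eqref{eq_old}, which we use as an input. The cases $d\ge2$ are new. The limit law is the same at every point of the scaling window, although the probability of satisfiability varies across it.

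\section{Proof strategy}\label{sec_strategy}

\noindent The proof of \eqref{eq_old} relies on a contraction with constant $d/2$ and on the subcriticality of Unit Clause Propagation. Neither is available for $d\ge2$. We therefore reduce both new cases to \eqref{eq_old}. At the threshold we show that deleting a small fraction of the clauses hardly affects the fluctuations of $\log Z$. Above the threshold we split off a giant set of frozen variables.

\subsection{The cost of a literal}
Let $\Psi_k$ be the formula on $z_1,\dots,z_k$ that contains each clause $\Po(p)$ times, independently. Write $\Psi=\Psi_n$ and let $\fS$ be the event that $\Psi$ is satisfiable. In our treatment of the threshold (Propositions \ref{prop_cost}--\ref{prop_conc}) we assume that
\begin{equation}\label{eq_p}
2np\le1+C_0n^{-1/3}
\end{equation}
for a constant $C_0$, on which all other constants may depend.

A clause $l\vee l'$ gives rise to the arcs $\neg l\to l'$ and $\neg l'\to l$. The {\em closure} $D(L)$ of a set $L$ of literals consists of the literals reachable from $L$. A set is {\em closed} if no arc leaves it, and {\em consistent} if it contains no literal along with its negation. In a satisfiable formula $F$ the {\em cost} of $L$ is
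\[f(L)=f_F(L)=\log Z(F)-\log Z(F\wedge L)\in[0,\infty],\]
where the elements of $L$ are added as unit clauses.

If $D(l)$ is consistent, then $f(l)\le|D(l)|$. This is too weak at the threshold, where $|D(l)|$ has tails of order $r^{-1/2}$. Our first step shows that, thanks to the random signs, $f(l)$ behaves like $|D(l)|^{1/2}$ in mean square. To separate scales, give each literal an independent uniform label from $[0,1]$, and call it {\em $\theta$-red} if its label is at most $\theta$. Let $K=n^{2/3}\log^{1/4}n$. Let $B(\theta)$ be the set of literals whose closure is inconsistent, has more than $K$ elements, or contains a $\theta$-red literal.

\begin{proposition}\label{prop_cost}
Let $w(\theta)=\max_{k\le n}\ex[f_{\Psi_k}(z_k)^2;\ Z(\Psi_k)>0,\ z_k\notin B(\theta)]$. Then $w(\theta)=O(\theta^{-1/2})$ uniformly for $n^{-2/3}\log^{3/5}n\le\theta\le1$. Moreover, $w(0)\le n^{1/3+o(1)}$.
\end{proposition}

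\subsection{Two correlated formulas}
Give each clause of $\Psi$ an independent uniform arrival time from $[0,1]$. Consider two copies of $\Psi$ that share the clauses arriving by time $1-\eps$, while their later clauses and all their labels are independent. Let $B^{(1)}(\theta),B^{(2)}(\theta)$ be their sets $B(\theta)$. The next result shows that these sets have a small overlap.

\begin{proposition}\label{prop_bad}
Uniformly for $n^{-2/3}\log^2n\le\theta\le1$, $\sqrt\theta\le\eps\le1$ and integers $1\le j\le\log n$,
\[
\ex|B(\theta)|^j\le(Cjn\sqrt\theta)^j,\qquad\ex|B^{(1)}(\theta)\cap B^{(2)}(\theta)|^j\le(Cj^2n\theta/\eps)^j.
\]
\end{proposition}

\subsection{Thinning}
Obtain $\Psi^\delta$ from $\Psi$ by discarding each clause independently with probability $\delta$. For an independent random clause $a$ let
\[\Delta=\log Z(\Psi)-\log Z(\Psi\wedge a),\qquad\Delta^\delta=\log Z(\Psi^\delta)-\log Z(\Psi^\delta\wedge a).\]
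We say that a quantity vanishes {\em in the double limit} if $\lim_{\delta\to0}\limsup_{n\to\infty}$ of it is zero.

\begin{proposition}\label{prop_stab}
Suppose that $2np\to1$. For every $\gamma>0$, $\pr[\fS\setminus\{|\Delta-\Delta^\delta|\le\gamma\}]$ vanishes in the double limit.
\end{proposition}

We feed these three results into a martingale that exposes all but the last $n^{2/3}\log^5n$ or so clauses. For the last clauses we use a Poincar\'e inequality that survives conditioning on a decreasing event. The outcome is the following statement about $Y=\log Z(\Psi)-\log Z(\Psi^\delta)$.

\begin{proposition}\label{prop_conc}
Suppose that $2np\to1$.
\begin{enumerate}
\item There are numbers $c_{n,\delta}$ such that for every $\gamma>0$, $\pr[\fS,\ |Y-c_{n,\delta}|>\gamma\sqrt n]$ vanishes in the double limit.
\item For fixed $\delta>0$ we have $\pr[\fS\mid\Psi^\delta]-\pr[\fS]\to0$ in probability.
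\end{enumerate}
\end{proposition}

\subsection{Above the threshold}
For a closed consistent set $W$ let $F-W$ be the formula obtained from $F$ by deleting the variables of $W$ and all clauses containing them. Let $G_1,G_2,G_3$ be independent centred Gaussians with variances $v_1,v_2,v_3$.

\begin{proposition}\label{prop_super}
Let $d>2$ and $m\sim dn/2$. There is a random formula $\Phi^*$ with a closed consistent set $W$ for which the following holds.
\begin{enumerate}
\item The total variation distance between $\Phi^*$ and $\Phi$ given $Z(\Phi)>0$ is at most $n^{o(1)-1}$.
\item With probability $1-n^{o(1)-1}$ we have $Z(\Phi^*)=Z(\Phi^*-W)$.
\item Given its numbers $n',m'$ of variables and clauses, $\Phi^*-W$ is distributed as $\Phi_{n',m'}$.
\item There are integers $n_0\sim(1-\beta)n$ and $m_0\sim v_2n$ such that $n^{-1/2}(n'-n_0,m'-m_0)$ has uniformly exponential tails and converges in distribution to $(-G_1,G_2-2yG_1)$ given $\kappa G_1+G_2+G_3=0$.
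\end{enumerate}
\end{proposition}

\section{Discussion}

\noindent The closest earlier result is \eqref{eq_old}. Its proof computes the variance by way of two correlated formulas, an idea that \cite{CLT} adapted from Chen, Dey and Panchenko \cite{CDP} and that was later applied to the Ising model on random graphs \cite{Ising}. We borrow this idea in Proposition \ref{prop_bad} and Section \ref{sec_conc}.

Work on 2-SAT at the threshold has concentrated on satisfiability and on the backbone. Following \cite{BBCKW}, Kim \cite{Kim} sharpened the estimates on both sides of the window, Dovgal, de Panafieu and Ravelomanana \cite{DPR} enumerated satisfiable formulas exactly, and Basse-O'Connor and Skj{\o}tt \cite{BS} studied how many variables can be fixed at criticality. Recently Ravelomanana \cite{Rav} determined the limiting probability of satisfiability and the law of the backbone size inside the window. Random satisfiable formulas of large density were studied rigorously in \cite{CKV} and via the replica method in \cite{AMZ}. To our knowledge none of these works treats the fluctuations of the number of solutions.

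Several of our tools have precedents. Lemma \ref{lem_poin} is a biased version, with a weaker constant, of an inequality of Fei and Ferreira Pinto \cite{FF}. Proving such an inequality by induction is an idea of Chang, Sun and Yu \cite{CSY}. Section \ref{sec_bad} combines the tree graph method of Aizenman and Newman \cite{AN} with McDiarmid's comparison argument \cite{McD}. The cores of Section \ref{sec_super} are relatives of those in \cite{MMW}, and the passage to a planted model is in the spirit of \cite{AC}.

Two questions remain open. The theorem does not cover the range $n^{2/3}\ll m-n\ll n$. Moreover, for $d=2$ we do not show that the conditional mean is within $o(\sqrt n)$ of the median.

\subsection*{Organisation}
Section \ref{sec_prelim} collects tools. Sections \ref{sec_cost}--\ref{sec_super} prove Propositions \ref{prop_cost}--\ref{prop_super} in order, and Section \ref{sec_thm} derives the theorem.

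\section{Preliminaries and notation}\label{sec_prelim}

\noindent Formulas are multisets of clauses. We write $c,C$ for positive constants and $\ell(h)=\log(1+e^h)$. Note that
\begin{equation}\label{eq_ell}
\ell(h)-\ell(-h)=h,\qquad\ell(h)^2+\ell(-h)^2=h^2+2\ell(h)\ell(-h)\le h^2+1.
\end{equation}

\subsection{Closures}
A closed consistent set satisfies every clause that contains one of its variables. Hence $Z(F\wedge L)=Z(F-D(L))$ if $D(L)$ is consistent, and $Z(F\wedge L)=0$ otherwise. Consequently, if $F$ is satisfiable and $D(L)$ is consistent, then $f(L)\le|D(L)|\log2$, and for literals $l$ of $F-D(L)$,
\begin{equation}\label{eq_tele}
f_F(L\cup\{l\})-f_F(L)=f_{F-D(L)}(l).
\end{equation}
By contraposition, $D(l)$ is inconsistent iff $\neg l\in D(l)$. Likewise, if $D(L)$ and $D(l)$ are consistent but their union is not, then $\neg l\in D(L)$.

The event $D(L)=D$ depends only on clauses that contain the negation of a literal from $D$. This yields the {\em Markov property}: given a consistent value of $D(L)$, the formula $\Psi_k-D(L)$ is a copy of $\Psi_{k-|D(L)|}$.

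Finally, let $S$ be the multiset of literals $l$ such that $\neg z_k\vee l$ is a clause of $\Psi_k$, and define $S'$ likewise for $z_k\vee l$. These are Poisson processes of intensity $p$ per literal, independent of each other and of $\Psi_{k-1}$. If $\Psi_k$ is satisfiable, then
\begin{equation}\label{eq_cav}
f(z_k)=\ell(A-A'),\quad f(\neg z_k)=\ell(A'-A),\qquad\text{where }A=f_{\Psi_{k-1}}(S),\ A'=f_{\Psi_{k-1}}(S').
\end{equation}

\subsection{Random graphs}
Explore $D(l)$ in $\Psi_k$, but follow only arcs into variables that have not been seen yet. As in \cite{BBCKW}, this {\em trimmed exploration} is distributed as the exploration of a component of $G(k,1-e^{-2p})$. It finds a subset of $D(l)$, and all of $D(l)$ if that set is consistent.

\begin{fact}\label{fact_gnp}
Let $\cC$ be the component of a given vertex in $G(N,q)$.
\begin{enumerate}
\item If $Nq\le1+O(N^{-1/3})$, then $\pr[|\cC|\ge r]\le Cr^{-1/2}\exp(-crN^{-2/3})$ for all $r\ge1$.
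\item If $C\le r\le N^{2/3}$ and $Nq\ge1-r^{-1/2}$, then $\pr[|\cC|\ge r]\ge cr^{-1/2}$.
\end{enumerate}
\end{fact}

\noindent Part (1) combines \cite[Theorem 1.3]{BCHSS} with \cite[Proposition 5.1]{AN}. Part (2) is the usual comparison with a branching process with offspring $\mathrm{Bin}(N-r,q)$. In particular, under \eqref{eq_p} the closure of a bounded number of random literals of $\Psi$ is w.h.p.\ consistent, and its size is tight.

\subsection{Poincar\'e inequalities}
A function $H$ of a Poisson process $S$ with intensity $p$ per point satisfies \cite[Theorem 18.7]{LP}
\begin{equation}\label{eq_poisson}
\Var H(S)\le p\sum_l\ex(H(S+l)-H(S))^2.
\end{equation}
We also need a conditional version.

\begin{lemma}\label{lem_poin}
Let $\omega\in\{0,1\}^N$ have independent coordinates with means $p_i$, and obtain $\omega^i$ by setting the $i$th coordinate to $1$. For every decreasing event $\mathcal A$ and every $H:\mathcal A\to\mathbb C$,
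\[
\pr[\mathcal A]^3\Var(H\mid\mathcal A)\le4\sum_ip_i\,\ex[|H(\omega^i)-H(\omega)|^2;\ \omega^i\in\mathcal A].
\]
\end{lemma}
\begin{proof}
We may assume that $H$ is real and proceed by induction on $N$. Fixing the last coordinate yields sections $\mathcal A_0\supseteq\mathcal A_1$ with probabilities $a_0\ge a_1$, and functions $H_0,H_1$. Write $p=p_N$, $q=1-p$, $a=qa_0+pa_1$, $b=a_0-a_1$ and $V_i=\Var(H_i\mid\mathcal A_i)$. The case $a_1=0$ is immediate. Otherwise let
\[u=\ex[H_0\mid\mathcal A_1]-\ex[H_0\mid\mathcal A_0],\quad w=\ex[H_1-H_0\mid\mathcal A_1],\quad\sigma^2=\Var(H_0\mid\mathcal A_1),\quad\tau^2=\Var(H_1-H_0\mid\mathcal A_1).\]
The $N$th summand equals $pqa_1(w^2+\tau^2)$. By induction, four times the others is at least $qa_0^3V_0+pa_1^3V_1$. The law of total variance gives
\[
a^3\Var(H\mid\mathcal A)-qa_0^3V_0-pa_1^3V_1=pq\big[aa_0a_1(u+w)^2+b(a+a_1)a_1V_1-b(a+a_0)a_0V_0\big],
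\]
as well as $ba_0V_0\ge ba_1\sigma^2+a_0a_1u^2$. Moreover, $V_1\le(\sigma+\tau)^2$. Thus the square bracket is at most $a_1$ times
\[
aa_0(u+w)^2-a_0(a+a_0)u^2+b(a+a_1)(\sigma+\tau)^2-b(a+a_0)\sigma^2.
\]
Maximising over $u$ and $\sigma$ bounds this by $a(a+a_0)w^2+(a+a_1)(a+a_0)\tau^2\le4(w^2+\tau^2)$.
\end{proof}

\section{Proof of Proposition \ref{prop_cost}}\label{sec_cost}

\noindent Let $\theta_*=n^{-2/3}\log^{3/5}n$ and $\theta\ge\theta_*$. Since $w(\theta)\le\max_rr^2(1-\theta)^r$, we may assume that $\theta$ is smaller than a suitable constant. We will show that $w=w(\theta)$ satisfies a self-bounding inequality. Let $k$ attain the maximum, and let $\cG$ be the complement of $B(\theta)$ in $\Psi_{k-1}$. Below, costs and closures refer to $\Psi_{k-1}$.

If $\Psi_k$ is satisfiable and $z_k\notin B(\theta)$, then $\Psi_{k-1}$ is satisfiable, $S\subseteq\cG$ and $f(S)<\infty$. Moreover, replacing $S'$ by $S'\cap\cG$ in \eqref{eq_cav} can only increase the cost of $z_k$, and this cost is zero if $f(S'\cap\cG)=\infty$. Given $\Psi_{k-1}$ and the labels, $S\cap\cG$ and $S'\cap\cG$ are i.i.d.\ and independent of the event $S\subseteq\cG$. Put $H=f\cdot\one\{f<\infty\}$. By symmetry and \eqref{eq_ell},
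\[
w\le\frac12+\ex\big[\one\{Z(\Psi_{k-1})>0\}\,\pr[S\subseteq\cG\mid\Psi_{k-1},\cG]\,\Var(H(S\cap\cG)\mid\Psi_{k-1},\cG)\big].
\]
Applying \eqref{eq_poisson}, and using the independence once more, we obtain
\begin{equation}\label{eq_rec}
w\le\frac12+p\,\ex\Big[\sum_{l\in\cG}(H(S+l)-H(S))^2;\ Z(\Psi_{k-1})>0,\ S\subseteq\cG\Big].
\end{equation}
Only sets $S$ with a consistent closure contribute. We distinguish two kinds of summands.

First suppose that $f(S+l)<\infty$. The summand vanishes if $l\in D(S)$. Otherwise \eqref{eq_tele} shows that it is the squared cost of $l$ in the satisfiable formula $\Psi_{k-1}-D(S)$, in which $l\notin B(\theta)$. By the Markov property, the total contribution of these summands to \eqref{eq_rec} is at most
\[2kp\cdot\pr[D(S)\text{ contains no $\theta$-red literal}]\cdot w\le(1-c\sqrt\theta)w.\]
The last inequality is clear if $2kp\le1-\sqrt\theta/4$. Otherwise Fact \ref{fact_gnp}(2) shows that $|D(S)|\ge1/\theta$ with probability $\Omega(\sqrt\theta)$, while $2kp\le1+o(\sqrt\theta)$.

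Now suppose that $f(S+l)=\infty$. Then $\neg l\in D(S)$, so there are at most $K|S|$ such summands, each equal to $f(S)^2$. Given $|S|=r$, add the literals of $S$ one at a time. By \eqref{eq_tele} and the Markov property, $f(S)$ is a sum of $r$ terms, each with second moment at most $w$ on the event in question. Hence these summands contribute at most $pK\,\ex[|S|^3]\,w=O(K/n)w$.

In summary, $w\le\frac12+(1-c\sqrt\theta+O(K/n))w$. Since $w$ is finite and $K/n=o(\sqrt{\theta_*})$, we get $w=O(\theta^{-1/2})$. Finally, a closure of size at most $K$ has no $\theta_*$-red literal with probability at least $(1-\theta_*)^K=n^{-o(1)}$. Therefore $w(0)\le n^{o(1)}w(\theta_*)\le n^{1/3+o(1)}$.\qed

\section{Proof of Proposition \ref{prop_bad}}\label{sec_bad}

\subsection{Paths}
Let $\chi=n^{1/3}$, so that $\chi^2/n\le\sqrt\theta$ and $1/\eps\le\chi\le n\theta$. A path is {\em simple} if its literals have distinct variables. A {\em loop} is a path from a literal to its negation that is simple apart from its last literal. In both cases the arcs come from distinct clauses.

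\begin{claim}\label{claim_path}
The probability that two given variables are joined by a simple path, or that a given variable carries a loop, is $O(\chi/n)$. If only the clauses shared by the two copies may be used, it is $O(1/(\eps n))$. The probability that a simple path, possibly of length zero, leads from a given variable to a red literal is $O(\sqrt\theta)$.
\end{claim}
\begin{proof}
Replace the two arcs of each clause by independent arcs, one clause at a time. No simple path uses both arcs. Hence no replacement decreases the probability that a simple path leads from a given literal to a given set. In the end the set reachable from a literal is distributed as a component $\cC$ of $G(2n,1-e^{-p})$. Fact \ref{fact_gnp}(1) gives $\ex|\cC|=O(\chi)$ and $\ex\min\{1,\theta|\cC|\}=O(\sqrt\theta)$. By symmetry, this proves the bounds for simple paths. For loops, sum over the last clause. For shared clauses simply count paths, using $2np(1-\eps)\le1-\eps/2$.
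\end{proof}

\subsection{One formula}\label{sec_one}
A {\em certificate} for $l$ is a path without repeated literals from $l$ to $\neg l$ or to a red literal. Every element of $B(\theta)$ has a certificate, unless some closure with more than $K$ elements has no red literal. That has probability at most $2ne^{-\theta K}\le(2n)^{-\log n}$. So it suffices to count literals with certificates.

Given $j$ such literals, we record parts of their certificates, one literal at a time. A variable is {\em used} once it occurs in the record. We describe the record by a {\em diagram}. Its nodes stand for distinct variables, its segments for simple paths or loops between nodes, and its stubs for simple paths from a node to a red literal. The {\em weight} of the diagram is $n^{\#\text{nodes}}$ times the product of the bounds from Claim \ref{claim_path}. Different parts of the record will involve different clauses and labels. By the van den Berg--Kesten inequality \cite{BK}, the $j$th moment is thus at most $2^j$ times the total weight of the possible diagrams. We use two operations.
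\begin{itemize}
\item To {\em anchor} a used variable, make it a node if it is not one yet. This splits a segment or a stub. Summed over the $O(j)$ possible positions, the weight gains a factor $O(j\chi)$.
\item To {\em follow} a certificate from a new node, record it until it ends in a red literal on a new variable or first reaches a used variable, which is then anchored. That variable may have been used by the current path. The weight gains a factor $O(\sqrt\theta+j\chi^2/n)=O(j\sqrt\theta)$.
\end{itemize}
If the variable of the next literal is used, anchor it. Otherwise create a node and follow the certificate. Each literal contributes a factor $O(j\chi+jn\sqrt\theta)=O(jn\sqrt\theta)$, which proves the first bound.

If $2np\le1-\Omega(1)$, the same argument works with $\theta=0$ and $\chi=O(1)$. So in this case the number of literals with an inconsistent closure has bounded moments. By monotonicity, the same holds for $\Phi$ if $d<2$.

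\subsection{Two formulas}
Now the next literal has a certificate $P_i$ in copy $i$ for $i=1,2$. Let $Q_i$ be the maximal initial part of $P_i$ that consists of shared clauses. We regard shared clauses, the private clauses of either copy and the two sets of labels as separate coordinates.

If the variable of the literal is used, anchor it. Otherwise, if some $Q_i$ reaches a used variable or repeats a variable, record $Q_i$ up to that point and anchor. These cases contribute a factor $O(j\chi/\eps)$.

In the remaining case, record $Q_1$ and the part of $Q_2$ after its last visit to a variable of $Q_1$. This is a tree with at most three shared segments, which contributes $O(n/\eps^3)$. The last variables of $Q_1$ and $Q_2$ are nodes. For $i=1,2$ in turn there are three possibilities.
\begin{itemize}
\item $P_i=Q_i$. Then its last literal is red in copy $i$, which contributes $O(\theta)$.
\item $P_i$ continues with a private clause to a used variable, which we anchor. This contributes $O(j\chi\eps/n)$.
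\item $P_i$ continues with a private clause to a new variable. We create a node there and follow the rest of $P_i$. This contributes $O(\eps j\sqrt\theta)$.
\end{itemize}
Since $\eps\ge\sqrt\theta$, each of these factors is $O(j\eps\sqrt\theta)$. Altogether each literal contributes $O(j^2n\theta/\eps)$.\qed

\section{Proof of Proposition \ref{prop_stab}}\label{sec_stab}

\noindent We apply one comparison argument twice. Assume \eqref{eq_p} and $2np\ge1/2$. Let $\tilde\Psi$ be either
\[\text{(a) }\Psi\wedge l_0\text{ for a random literal }l_0,\qquad\text{or}\qquad\text{(b) }\Psi^\delta.\]
In case (a) put $\delta=0$. Write $\tilde f$ for costs in $\tilde\Psi$, and let $g=f(l)-\tilde f(l)$ for a random literal $l$. Define $g_r$ in the same way after deleting $z_n$ from both formulas and adding the same $r$ random unit clauses to both. Set $g$ or $g_r$ to zero if one of the formulas involved is unsatisfiable or one of the costs is infinite. Given $\fS$, this has probability $o(1)$.

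\begin{lemma}\label{lem_stab}
Suppose that for each fixed $r\ge0$ the L\'evy distance between $g_r$ and $g$ tends to zero. Then for all $0<\gamma\le1\le T$,
\[\limsup_{n\to\infty}\pr[|g|\ge2\gamma]^2\le C\gamma^{-1}(T^{-1/6}+\delta T).\]
\end{lemma}
\begin{proof}
Let $\rho(t)=\min\{|t|,T\}$, $h=f(z_n)-f(\neg z_n)$ and $\tilde h=\tilde f(z_n)-\tilde f(\neg z_n)$, with $h-\tilde h=0$ by convention in the degenerate cases. We estimate $\ex\rho(h-\tilde h)$ from both sides.

By \eqref{eq_cav} and \eqref{eq_ell}, $h=A-A'$ and similarly $\tilde h=\tilde A-\tilde A'$. With probability $1-O(\delta)-o(1)$, no clause containing $z_n$ is discarded and $l_0$ is not a literal of $z_n$. Adding the literals of $S$ and of $S'$ one at a time then expresses $h-\tilde h$ as a signed sum of $|S|+|S'|$ terms, each distributed as some $g_r$. The function $\rho$ is subadditive and $\ex[|S|+|S'|]\le2+o(1)$.

We gain something on the event $|S|=|S'|=1$, which has probability $\Omega(1)$. There $h-\tilde h$ is the difference of two conditionally i.i.d.\ copies of $g_0$. If both are at least $\gamma$, or both at most $-\gamma$, the subadditive bound overshoots by at least $\gamma$. By Jensen's inequality,
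\begin{equation}\label{eq_up}
\ex\rho(h-\tilde h)\le2\ex\rho(g)-c\gamma\,\pr[|g|\ge2\gamma]^2+C\delta T+o(1).
\end{equation}

Conversely, $g^+=\ell(h)-\ell(\tilde h)$ and $g^-=\ell(-h)-\ell(-\tilde h)$ are both distributed as $g$, up to an event of probability $o(1)$. They have opposite signs, so \eqref{eq_ell} gives $|g^+|+|g^-|=|h-\tilde h|$. With $R=\min\{|g^+|,|g^-|\}$ it follows that
\begin{equation}\label{eq_low}
2\ex\rho(g)\le\ex\rho(h-\tilde h)+\ex[\min\{R,T\};\ |h-\tilde h|>T]+o(1).
\end{equation}

To bound the error term fix $t\ge2$. Propositions \ref{prop_cost} and \ref{prop_bad} with $\theta=t^{-2}$ show that $\pr[\fS,\,f(z_n)>t]\le C/t$. The same holds for $\tilde f$, in case (a) by the Markov property. If $R>t$, then
\[t<\max\{\ell(A),\ell(\tilde A)\}<\infty\qquad\text{and}\qquad|D(S')|\ge t-1,\]
with the closure taken in $\Psi_{n-1}$. The first event does not depend on $S'$. It has probability $O(1/t)+o(1)$, because $S'=\emptyset$ with probability $\Omega(1)$, in which case $f(z_n)=\ell(A)$ and $\tilde f(z_n)=\ell(\tilde A)$. Given $\Psi_{n-1}$, the second event has probability at most $Ct^{-1/2}+o(1)$ w.h.p. This follows from Fact \ref{fact_gnp} and Chebyshev's inequality, as the first $t$ steps of the explorations from two independent copies of $S'$ are asymptotically independent. Thus $\pr[R>t]\le Ct^{-3/2}+o(1)$.

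Also $\pr[|h-\tilde h|>T]\le CT^{-1/2}+o(1)$, since costs are bounded by sizes of closures. So the error term is at most
\[C\int_0^T\min\{t^{-3/2},T^{-1/2}\}\dd t+o(1)=O(T^{-1/6})+o(1).\]
Adding \eqref{eq_up} and \eqref{eq_low} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_stab}]
Insert an isolated variable into $\Psi_{n-1}$ at a random position. The density of the result with respect to $\Psi_n$ is the number of isolated variables divided by its mean, which tends to $1$ in $L^1$. Hence, in both cases, changing the number of variables by $O(1)$ changes the law of $g$ by $o(1)$ in total variation.

In case (a), the Markov property shows that adding $r$ random unit clauses amounts w.h.p.\ to deleting a tight number of variables. So Lemma \ref{lem_stab} applies, and $T\to\infty$ shows that $g$ and all $g_r$ tend to zero in probability. By induction on $r$, random literals $l_1,\dots,l_r$ satisfy
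\begin{equation}\label{eq_rs}
f(\{l_1,\dots,l_r\})-f(l_1)-\dots-f(l_r)\to0\qquad\text{in probability on }\fS.
\end{equation}
The same holds for $\Psi^\delta$ and for the formulas on $n-1$ variables.

In case (b), \eqref{eq_rs} gives $g_r=g_0+o(1)$ in probability. So the lemma applies again. Choosing $T=\delta^{-1/2}$, we see that $g$ vanishes in probability in the double limit. Finally, if $a=\neg l_1\vee\neg l_2$, then $\Delta=-\log(1-\exp(-f(\{l_1,l_2\})))$, and similarly for $\Delta^\delta$. The variables $1/f(l_i)$ are tight because the $f(\neg l_i)$ are. Thus the assertion follows from \eqref{eq_rs}.
\end{proof}

\section{Proof of Proposition \ref{prop_conc}}\label{sec_conc}

\subsection{The effect of one clause}
Let $\theta_j=4^{-j}$, and let $J$ be the largest index with $\theta_J\ge n^{-2/3}\log^2n$. Put $B_j=B(\theta_j)$ for $j\le J$ and $B_{J+1}=B(0)$. These sets decrease, and $B_0$ contains all literals. The {\em level} of the random clause $a$ is the largest $j$ such that both its literals lie in $B_j$. We call $a$ {\em wild} if its level is $J+1$. Adding a clause that is not wild preserves satisfiability. For $j\le J$ let
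\[X_j=\Delta\cdot\one\{\fS,\ a\text{ has level }j\},\]
and define $X_j^\delta$ likewise in terms of $\Psi^\delta$. Let $\fF_s$ be generated by the clauses that arrive by time $s$, together with the marks that say whether they are discarded.

\begin{lemma}\label{lem_level}
Uniformly for $j\le J$, and also with $X_j^\delta$ in place of $X_j$,
\[\ex X_j^2=O(\theta_j^{-0.02}),\qquad\ex X_j=O(\theta_j^{0.49}),\qquad\int_0^1\ex\big[\ex[X_j\mid\fF_s,a]^2\big]\dd s=O(\theta_j^{0.4}).\]
\end{lemma}
\begin{proof}
Write $\theta=\theta_j$. If $a$ has level $j$, then $a=l\vee l'$ with $l\notin B_{j+1}$ and $l'\in B_j$, and $\Delta\le f(l)$. Let $\Xi=f(l)^2\one\{\fS,\,l\notin B_{j+1}\}$ for a random literal $l$. Proposition \ref{prop_cost} gives $\ex\Xi=O(\theta^{-0.51})$, while $f(l)\le|D(l)|$ gives $\ex\Xi^2=O(\theta^{-8})$. By Proposition \ref{prop_bad}, $|B_j|\le\theta^{0.49}n$ with probability $1-O(\theta^{100})$. Hence
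\[\ex X_j^2\le C\,\ex[\Xi\,|B_j|/n]=O(\theta^{-0.02}).\]
Since $\pr[X_j>0]=O(\theta)$, the Cauchy--Schwarz inequality yields the second bound.

For $\eps=1-s\ge\sqrt\theta$ evaluate $X_j$ in the two copies, with the same $a$. By Proposition \ref{prop_bad}, $|B_j^{(1)}\cap B_j^{(2)}|\le\theta^{0.99}n/\eps$ with probability $1-O(\theta^{100})$. By symmetry,
\[
\ex\big[\ex[X_j\mid\fF_s,a]^2\big]=\ex[X_j^{(1)}X_j^{(2)}]\le\ex[(X_j^{(1)})^2;\,X_j^{(2)}>0]\le C\,\ex\big[\Xi^{(1)}|B_j^{(1)}\cap B_j^{(2)}|/n\big]=O(\theta^{0.48}/\eps).
\]
For $\eps<\sqrt\theta$ use the first bound, and integrate. The same proof applies to $\Psi^\delta$, which satisfies \eqref{eq_p}.
\end{proof}

For a function $H$ of the marked formula let $\nabla H$ be its change upon adding $a$ with a random mark. Thus $\nabla Y=\Delta^\delta-\Delta$ with probability $1-\delta$, and $\nabla Y=-\Delta$ otherwise. Let $\mathfrak T$ be the event that $\fS$ occurs and $a$ is not wild. On $\mathfrak T$ we have $|\nabla Y|\le\sum_j(X_j+X_j^\delta)$. For fixed $j_0$ define
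\[U=\Big(|\nabla Y|\one\mathfrak T-\sum_{j_0<j\le J}(X_j+X_j^\delta)\Big)_+\le\sum_{j\le j_0}(X_j+X_j^\delta).\]
The fourth moment of $U$ is bounded in terms of $j_0$. So if $2np\to1$, Proposition \ref{prop_stab} shows that $\ex U^2$ vanishes in the double limit.

\begin{corollary}\label{cor_inc}
Under \eqref{eq_p} the following holds.
\begin{enumerate}
\item $\pr[a\text{ is wild}]=O(n^{-2/3}\log^2n)$ and $\pr[a\text{ is wild},\,Z(\Psi\wedge a)>0]\le n^{-2/3}\exp(-c\log^{1/4}n)$.
\item $\ex[\Delta;\,Z(\Psi\wedge a)>0]=O(1)$.
\item If $2np\to1$, then $\ex[|\nabla Y|;\,\mathfrak T]$ vanishes in the double limit.
\end{enumerate}
\end{corollary}
\begin{proof}
The first bound follows from Proposition \ref{prop_bad} for $B_J\supseteq B_{J+1}$. If $a$ is wild and $\Psi\wedge a$ is satisfiable, then one literal of $a$ has a consistent closure of size greater than $K$. By Fact \ref{fact_gnp} this has probability $O(n^{-1/3}\exp(-c\log^{1/4}n))$. The other literal lies in $B_J$. With probability $1-n^{-\omega(1)}$ we have $|B_J|=O(n^{2/3}\log^3n)$, and all consistent closures of literals have size at most $n^{2/3}\log^2n$. This proves (1), and shows that wild clauses contribute $o(1)$ to (2). The rest follows from Lemma \ref{lem_level} and the bound on $U$, by letting $j_0\to\infty$.
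\end{proof}

\subsection{The characteristic function}
Fix $\tau\in\mathbb R$ and let $H=\exp(\mathrm i\tau Y/\sqrt n)\one\fS$. Then
\begin{equation}\label{eq_grad}
|\nabla H|\le\frac{|\tau|}{\sqrt n}\Big(U+\sum_{j_0<j\le J}(X_j+X_j^\delta)\Big)+2\cdot\one\{a\text{ is wild}\}.
\end{equation}
Put $\eps_0=n^{-1/3}\log^5n$, $\bar H=\ex[H\mid\fF_{1-\eps_0}]$ and $P=\pr[\fS\mid\fF_{1-\eps_0}]$.

We begin with the early clauses. Clauses arrive at rate $O(n)$, and the arrival of $a$ at time $s$ makes the martingale $\ex[H\mid\fF_s]$ jump by $\ex[\nabla H\mid\fF_s,a]$. Therefore
\[\Var\bar H\le Cn\int_0^{1-\eps_0}\ex\big|\ex[\nabla H\mid\fF_s,a]\big|^2\dd s.\]
By Proposition \ref{prop_bad}, the last term of \eqref{eq_grad} contributes at most
\[\frac Cn\int_{\eps_0}^1\ex|B_J^{(1)}\cap B_J^{(2)}|^2\dd\eps=O(n\theta_J^2/\eps_0)=o(1).\]
Lemma \ref{lem_level} and Minkowski's inequality take care of the other terms. We obtain
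\begin{equation}\label{eq_early}
\Var\bar H\le C\tau^2(\ex U^2+\theta_{j_0}^{0.4})+o(1).
\end{equation}
As $j_0$ is arbitrary, $\Var\bar H$ vanishes in the double limit. Taking $\tau=0$ gives $\Var P\to0$. This proves part (2), because $\Psi^\delta$ has the same joint law with $\Psi$ as the formula at time $1-\delta$.

We turn to the late clauses. Given $\fF_{1-\eps_0}$, the variable $H$ depends on independent bits, which indicate for each marked clause whether it arrives later. The event $\fS$ is decreasing in these bits, and the conditional variance of $H$ given $\fS$ is $1-|\bar H|^2/P^2$. Lemmas \ref{lem_poin} and \ref{lem_level} and Corollary \ref{cor_inc}(1) yield
\begin{align*}
\ex(P-|\bar H|)^3\le\ex[P(P^2-|\bar H|^2)]&\le C\eps_0n\,\ex[|\nabla H|^2;\,Z(\Psi\wedge a)>0]\\
&\le C\eps_0\big(\tau^2\theta_J^{-0.02}+n^{1/3}\exp(-c\log^{1/4}n)\big)=o(1).
\end{align*}
Together with \eqref{eq_early}, this shows that $\pr[\fS]-|\ex H|$ vanishes in the double limit, for every $\tau$.

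By \cite{BBCKW}, the probability of satisfiability is bounded away from zero under \eqref{eq_p}. Let $Y',Y''$ be independent samples of $Y$ given $\fS$. The characteristic function of $(Y'-Y'')/\sqrt n$ is $|\ex H|^2/\pr[\fS]^2$, so this difference vanishes in probability in the double limit. Part (1) follows, with $c_{n,\delta}$ a conditional median of $Y$.\qed

\section{Proof of Proposition \ref{prop_super}}\label{sec_super}

\noindent In this section $x,y,\lambda,\beta$ are computed from \eqref{eq_x} with $2m/n$ in place of $d$, and $p=\lambda/(2n)$. Given that it has $m$ clauses, $\Psi$ is distributed as $\Phi$.

Call a strong component {\em complex} if it has more arcs than vertices. A {\em core} is a non-empty closed consistent set $W$ such that all source components of the digraph induced on $W$ are complex. We construct $\Phi^*$ by planting a core. Let $I(u)=u-1-\log u$ and
\begin{align*}
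\Gamma(t)&=-t\log t-(1-t)\log(1-t)+t\log2-\lambda(t-3t^2/4)+t\log(1-e^{-\lambda t/2}),\\
\hat\Gamma(t)&=\Gamma(t)-\int_0^{1-t}I(\lambda u)\one\{\lambda u>1\}\dd u.
\end{align*}
Differentiation gives $\Gamma'(t)=I(y(\lambda t/2))-I(\lambda(1-t))$. Thus $\hat\Gamma'(t)>0$ if $\lambda(1-t)\ge1$. Otherwise $\hat\Gamma'(t)$ has the sign of $\lambda-\lambda t-y(\lambda t/2)$, which decreases and vanishes at $\beta$. So $\hat\Gamma$ has its unique maximum at $\beta$. As $\lambda(1-\beta)=y<1$, it coincides with $\Gamma$ near $\beta$. The identity $x(1+y'(x))=\kappa$ yields $\Gamma''(\beta)=-1/v_1$.

Fix a small $\zeta>0$. Let $N$ count the cores of $\Psi$ whose size is within $\zeta n$ of $\beta n$, and let $\Lambda=\ex[N;\,\Psi\text{ has $m$ clauses}]$. We define $(\Phi^*,W)$ by giving probability $\pr[\Psi=F]/\Lambda$ to each pair consisting of a formula $F$ with $m$ clauses and such a core.

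\subsection{The planted model}
\begin{lemma}\label{lem_plant}
Statements (3) and (4) hold, and $\Lambda=\Theta(n^{-1/2})\exp(n\Gamma(\beta))$.
\end{lemma}
\begin{proof}
There are $2^b\binom nb$ consistent sets $W$ of size $b=tn$. Each is closed with probability $\exp(-p\binom b2-2pb(n-b))$. The permitted clauses fall into four independent classes: the arcs inside $W$, the clauses with two literals from $W$, those with one literal from $W$ and one variable outside $W$, and those of $\Psi-W$. Being a core depends on the first class only. This proves (3).

The in-degrees within $W$ are independent $\Po(p(b-1))$ variables, and in a core they are positive. By Stirling's formula, the expected number of closed consistent $b$-sets with positive in-degrees is $n^{-1/2}\exp(n\Gamma(t))$, up to a factor that converges uniformly to a positive continuous function of $t$.

Condition on positive in-degrees, of which $r$ exceed one. Then $W$ is a core iff the vertices of in-degree one span no cycle. By Cayley's formula this has probability $rb^{b-r-1}/(b-1)^{b-r}$. This factor is bounded. It is also within $o(1)$ of a positive continuous function of $t$, except with probability $n^{-\omega(1)}$.

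It remains to fix the number of clauses. The number $m'$ is Poisson with mean $\lambda(1-t)^2n+O(1)$. The number $m''$ of clauses in the first three classes is a sum of Poisson and i.i.d.\ zero-truncated Poisson variables, with mean $nu(t)+O(1)$, where
\[u(t)=t\big(\lambda t/2+y(\lambda t/2)\big)+\lambda t^2/4+\lambda t(1-t).\]
At $t=\beta$ the two variances are $(v_2+o(1))n$ and $(v_3+o(1))n$, and the derivatives of $\lambda(1-t)^2$ and $u(t)$ are $-2y$ and $2y+\kappa$. Moreover, \eqref{eq_x} says that $v_2+u(\beta)=m/n$.

Now apply the local limit theorem to $m'$ and $m''$, and expand $\Gamma$ around $\beta$. On the scale $\sqrt n$ the weights of $(b,m',m'')$, centred, approach the density of $(G_1,\,G_2-2yG_1,\,G_3+(2y+\kappa)G_1)$. The constraint $m'+m''=m$ becomes $\kappa G_1+G_2+G_3=0$. The tails are controlled by $\Gamma(t)\le\Gamma(\beta)-c(t-\beta)^2$, by the Poisson tails of $m'$, and by the bound $O(n^{-1/2})$ on the point probabilities of $m''$. Summing the weights gives (4) and the estimate of $\Lambda$.
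\end{proof}

\begin{lemma}\label{lem_unique}
With probability $1-n^{o(1)-1}$, the formula $\Phi^*$ is satisfiable, $W$ lies in its backbone, and $W$ contains every core of $\Phi^*$.
\end{lemma}
\begin{proof}
We first rule out small source components. Condition only on the in-degrees in $W$ being positive, and let $\bar x=p(b-1)$ and $\bar y=y(\bar x)<1$. A given set of $s$ vertices has total in-degree $s+j$ with probability at most $\bar y^s(\bar xs)^j/j!$. If the set is a complex source component, then $j\ge1$ and the tails of these arcs form a surjection onto it. There are at most $s!\binom{s+j}js^j$ such surjections. Use $\binom{s+j}j\le(1-\alpha)^{-s}\alpha^{-j}$ with $\alpha=(1-\bar y)/2$. For a small constant $\sigma>0$, the expected number of complex source components of size at most $\sigma n$ is then at most
\[
\sum_{s\le\sigma n}\sum_{j\ge1}\binom bs\frac{\bar y^s(\bar xs)^j}{j!}\cdot\frac{s!\binom{s+j}js^j}{(b-1)^{s+j}}\le C\sum_{s\le\sigma n}\Big(\frac{\bar y}{1-\alpha}\Big)^s\big(e^{Cs^2/n}-1\big)=O(1/n).
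\]
Given the arcs, the total number of clauses equals $m$ with probability $O(n^{-1/2})$. Summing over $b$ and comparing with $\Lambda$ shows that the bound $O(1/n)$ carries over to $\Phi^*$.

So there are at most $1/\sigma$ source components, each of linear size. Except with exponentially small probability, each of them contains both literals of some clause $l\vee l'$. Then $\neg l\to l'$, and $l$ is reachable from $l'$. So $l$ belongs to the backbone if $\Phi^*$ is satisfiable, and so does every literal reachable from $l$. This accounts for all of $W$.

The formula $\Phi^*-W$ has density $2y+o(1)<2$, except with probability $n^{-\omega(1)}$. Hence it is satisfiable with probability $1-n^{o(1)-1}$ \cite[Lemma 4.5]{CLT}, and then so is $\Phi^*$. In a satisfiable formula strong components are consistent, and a complex one contains a cycle with an ear. The expected number of consistent cycles with an ear in $\Phi^*-W$ is at most $Cn^{-1}\sum_ss^2(y+o(1))^s=O(1/n)$.

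Finally, any core extends to a solution, so it avoids the negations of $W$. Its source components are complex and therefore lie in $W$. Thus the whole core lies in $W$.
\end{proof}

\subsection{Satisfiable formulas have cores}
\begin{lemma}\label{lem_nocore}
We have $\pr[\fS,\,N=0]\le\exp(n\Gamma(\beta)-\Omega(n))$.
\end{lemma}
\begin{proof}
Fix a small $\gamma>0$, and write $o_\gamma(1)$ for terms that vanish as $n\to\infty$ and then $\gamma\to0$. Suppose that $\Psi$ is satisfiable. Start from its backbone. While the remaining formula has a literal whose closure has more than $\gamma n$ elements, add that closure. After at most $1/\gamma$ rounds we reach a closed consistent set $W$, say of size $b=tn$, such that
\begin{equation}\label{eq_R}
\text{every literal of $\Psi-W$ has a consistent closure of size at most $\gamma n$ in $\Psi-W$.}
\end{equation}
Call $l\in W$ {\em blocked} if the literals $l'$ of $\Psi-W$ for which $l\vee l'$ is a clause have a jointly inconsistent closure in $\Psi-W$. If $l$ is not blocked and has no in-arc from $W$, then some solution sets $l$ to false and the rest of $W$ to true. So apart from the at most $1/\gamma$ literals whose closures we added, every literal of $W$ is blocked or has an in-arc from $W$.

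We bound the expected number of such sets $W$. Given $\Psi-W$ with \eqref{eq_R}, literals are blocked with probability $O(\gamma)$, independently of each other and of the arcs in $W$. To estimate the probability of \eqref{eq_R}, run trimmed explorations on $\Psi-W$, one after another, processing one variable per step. Under \eqref{eq_R} at most $\gamma n$ variables are ever pending. So in each block of $\sqrt\gamma n$ steps at most $(\sqrt\gamma+\gamma)n$ variables are discovered through clauses. Suppose that $un$ variables are unprocessed when a block starts, and that $\lambda u>1$. By the Chernoff bound, the block meets this requirement with conditional probability at most $\exp(-\sqrt\gamma n(I(\lambda u)-o_\gamma(1)))$. Multiplying over the blocks produces the integral in $\hat\Gamma$. Hence the expected number of sets $W$ of size $tn$ is at most
\begin{equation}\label{eq_first}
\exp(n\hat\Gamma(t)+o_\gamma(1)n).
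\end{equation}
This disposes of the case $|t-\beta|\ge\zeta/2$.

Now assume that $|t-\beta|<\zeta/2$ and $N=0$. Let $W_0$ be the set of literals reachable from the complex components in $W$. It is empty or a core, so $|W\setminus W_0|\ge\zeta n/2$. We claim that $W$ has a partition $W_1,W_2$ with the following properties, where the implied constant does not depend on $\gamma$:
\begin{itemize}
\item both parts have size $\Omega(n)$;
\item all arcs from $W_1$ to $W_2$ have the same tail;
\item with at most one exception, each literal of $W_1$ that has an in-arc from $W$ has one from $W_1$.
\end{itemize}
If $|W_0|\ge b/3$, take $W_1=W_0$. If all closures of literals of $W$ are smaller than $b/3$, unite closures of source components until the size reaches $b/3$. Otherwise choose a component with a minimal closure subject to that closure having size at least $b/3$. It is not complex, so it is a single literal or a cycle. Walk along it. At each literal, add that literal and then, one at a time, the closures of its out-neighbours outside the component. Stop when the size reaches $b/3$. The resulting set $W_1$ has size at most $2b/3+1$, and only the current literal has arcs that leave it. This proves the claim.

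Let $u_i=p|W_i|$ and $u=u_1+u_2$. We repeat the computation that gave \eqref{eq_first}, now also summing over the partition. The factor $(1-e^{-u})^b$ is replaced by
\[e^{o_\gamma(1)n}\binom b{|W_1|}e^{-p|W_1||W_2|}(1-e^{-u_1})^{|W_1|}(1-e^{-u_2})^{|W_2|}.\]
With $q(u)=\log(\sinh(u/2)/(u/2))$, the ratio of the new factor to the old one equals
\[\exp\big(p^{-1}(u_1q(u_1)+u_2q(u_2)-uq(u))+o_\gamma(1)n\big).\]
Since $q$ is strictly increasing, this is $e^{-\Omega(n)}$ for small $\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_super}]
Statement (2) follows from Lemma \ref{lem_unique}. For the pairs described in that lemma, the formula determines $W$. So the formulas in these pairs are satisfiable and have total probability at least $(1-n^{o(1)-1})\Lambda$ under $\Psi$. By Lemmas \ref{lem_plant} and \ref{lem_nocore}, all satisfiable formulas with $m$ clauses together have probability at most $(1+e^{-\Omega(n)})\Lambda$. This implies (1).
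\end{proof}

\section{Proof of Theorem \ref{thm}}\label{sec_thm}

\subsection{The case $d=2$}
Let $p=m/(2n(n-1))$, which satisfies \eqref{eq_p}. Take an infinite sequence $a_1,a_2,\dots$ of random clauses, each marked as discarded with probability $\delta$. Let $\Phi_j$ consist of the first $j$ clauses, and $\Phi_j^\delta$ of the undiscarded ones among them. Then $\Phi=\Phi_m$, and $\Psi=\Phi_M$ for an independent $\Po(m)$ variable $M$.

For fixed $R$ and $|j-m|\le R\sqrt n$ we have $\pr[M=j]=\Omega(n^{-1/2})$. So the sum over these $j$ of the expectation of a non-negative function of $(\Phi_j,a_{j+1})$ is at most $O(\sqrt n)$ times its expectation for $(\Psi,a)$. By Corollary \ref{cor_inc}(1), w.h.p.\ none of these $a_{j+1}$ is wild, so that all or none of these $\Phi_j$ are satisfiable. As $R$ is arbitrary, the events $Z(\Phi)>0$ and $\fS$ differ with probability $o(1)$. By Corollary \ref{cor_inc}(3), Proposition \ref{prop_conc}(1) remains true for $\log Z(\Phi_m)-\log Z(\Phi_m^\delta)$ in place of $Y$.

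Let $\Phi^-$ consist of the first $\lfloor(1-\delta)m\rfloor$ undiscarded clauses. With probability $1-O(\sqrt\delta)$ it differs from $\Phi_m^\delta$ in at most $\delta^{1/4}\sqrt n$ clauses. Apply the same comparison, and Corollary \ref{cor_inc}(2), to $\Psi^\delta$. We conclude that on $\fS$,
\begin{equation}\label{eq_final}
n^{-1/2}\big(\log Z(\Phi)-\log Z(\Phi^-)-c_{n,\delta}\big)\quad\text{vanishes in probability in the double limit.}
\end{equation}

Next, $\Phi^-$ is asymptotically independent of $\fS$. Indeed, $\Phi^-$ is determined by $M$, the marks and the undiscarded clauses. Given these, the probability of $\fS$ depends only on $\Psi^\delta$ and the number of discarded clauses of $\Psi$. Resampling this number changes it by a tight multiple of $\sqrt n$, which w.h.p.\ does not affect satisfiability, as we just saw. So the conditional probability is $\pr[\fS\mid\Psi^\delta]+o(1)=\pr[\fS]+o(1)$ in probability, by Proposition \ref{prop_conc}(2).

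Recall that $\pr[\fS]=\Omega(1)$, and apply \eqref{eq_old} to $\Phi^-$. By \eqref{eq_final}, the L\'evy distance between a suitable translate of the conditional law of $m^{-1/2}\log Z(\Phi)$ and $N(0,(1-\delta)\eta(2-2\delta)^2)$ vanishes in the double limit. These Gaussians therefore form a Cauchy family, up to translations, as $\delta\to0$. Hence their variances converge to a finite limit $\eta(2)^2$, and the central limit theorem follows with the median as its centre.

To see that $\eta(2)>0$, note that w.h.p.\ $\Phi$ has $\Omega(n)$ components that are paths with three variables and two clauses. Their signs do not affect satisfiability. Given everything else, each of them has $4$ or $5$ solutions with equal probability, independently. So the limit law has no atom.

Finally, add the discarded clauses back one at a time. Corollary \ref{cor_inc}(2) gives $\ex[|Y|;\fS]=O(\delta n)$, and also shows that $n^{-1/2}|\log Z(\Phi)-\log Z(\Psi)|$ is tight on $\fS$. Since $n^{-1}\log Z(\Psi^\delta)\to\phi(2-2\delta)$ in probability and $\phi$ is monotone on $(0,2)$, we obtain $\mathfrak m_n/n\to\phi(2)$.

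\subsection{The case $d>2$}
Let $c(n,m)=\ex\log\max\{Z(\Phi_{n,m}),1\}$. Below the threshold, $c(n,m)$ is within $n^{o(1)}$ of the centring in \eqref{eq_old}, because unsatisfiability has probability at most $n^{o(1)-1}$. We need its increments.

\begin{lemma}\label{lem_lin}
If $m\sim d'n/2$ with $0<d'<2$, then $c(n,m+1)-c(n,m)\to\psi(d')$ and $c(n+1,m)-c(n,m)\to\xi(d')-d'\psi(d')$.
\end{lemma}
\begin{proof}
This is the cavity computation from \cite{2sat}. By Gibbs uniqueness \cite[Proposition 2.2]{2sat} and local convergence, the values of boundedly many random variables under a random solution are asymptotically independent, with marginals that are asymptotically i.i.d.\ with law $\pi_{d'}$; cf.\ \cite[Lemma 7.3]{CLT}. Add a random clause, or a new variable along with an asymptotically $\Po(d')$ number of random clauses. The change of $\log Z$ converges in distribution to the respective random variable in \eqref{eq_psi}.

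If the formula stays satisfiable, the change is bounded by one plus the size of a consistent closure of the new neighbours, which has bounded moments. The formula becomes unsatisfiable only if two independent random sets of literals both have an inconsistent closure. By the last paragraph of Section \ref{sec_one} this has probability $O(n^{-2})$, and so contributes $O(1/n)$. Hence the expectations converge too. Finally, $\Phi_{n+1,m}$ results from $\Phi_{n,m-k}$ by adding a variable with $k$ clauses, where $k$ has distribution $\mathrm{Bin}(m,2/(n+1))$.
\end{proof}

Lemma \ref{lem_lin} and \eqref{eq_old} hold along all sequences, and thus uniformly for $|n'-n_0|+|m'-m_0|\le n^{2/3}$. In this range
\[c(n',m')=c(n_0,m_0)+(\xi-2y\psi+o(1))(n'-n_0)+(\psi+o(1))(m'-m_0).\]
Moreover, given $n',m'$, the variable $n^{-1/2}(\log Z(\Phi^*-W)-c(n',m'))$ is asymptotically $N(0,v_2\eta(2y)^2)$.

By Proposition \ref{prop_super}, given satisfiability, $n^{-1/2}(\log Z(\Phi)-c(n_0,m_0))$ therefore converges to the sum of this Gaussian and an independent copy of
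\[-\xi G_1+\psi G_2\qquad\text{given}\qquad\kappa G_1+G_2+G_3=0.\]
The sum is a centred Gaussian. Its variance is the square bracket in \eqref{eq_super}, which is at least $v_2\eta(2y)^2>0$. It follows that $\mathfrak m_n=c(n_0,m_0)+o(\sqrt n)\sim n(1-\beta)\phi(2y)$. Finally, since $\log Z\le n$, Proposition \ref{prop_super} also yields
\[\ex[\log Z(\Phi)\mid Z(\Phi)>0]=\ex\,c(n',m')+n^{o(1)}=c(n_0,m_0)+o(\sqrt n).\]
Together with \eqref{eq_old} for $d<2$, this completes the proof.\qed

\end{document}
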